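# A SINGLE-TRACE APPROACH TO NONSTATIONARY STOCHASTIC NETWORK OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a queueing network whose states are independent over time, with unknown laws that may change arbitrarily from slot to slot. Per-node flows are bounded, and work can be offloaded at a fixed price. The objective is the operating cost plus \(h\) times the backlog, over at least \(1/h\) slots. Regret is measured per node and slot against the schedule that knows the entire future. Without historical data, the worst-case regret stays bounded away from zero as \(h\to0\). We show that one past trace drawn from the same laws reduces it to \(O(h^{1/2})\), with no convexity assumption. For strongly convex costs and strongly concave expected dual functions with fixed curvature constants, it becomes \(O(h^{2/3})\). Neither bound depends on the network size or the horizon. Both are order-optimal in the worst case, even among policies that know all the laws. If only one random slot in every \(m\) is logged and \(mh\) is small, the optimal orders are \((mh)^{1/2}\) and \((mh)^{2/3}\).

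***Index Terms*—** Network resource allocation, nonstationarity, historical data, cost-delay tradeoff, isotonic regression.

## 1. INTRODUCTION

Queue-based resource allocation comes within \(O(\mu)\) of the optimal cost with backlog \(O(1/\mu)\) [1]. Learning the Lagrange multipliers from data improves this tradeoff [2]. For strongly convex costs, online SAGA [3] and its successor [4] attain \([\mu,\log^2(\mu)/\sqrt\mu]\), close to the square-root limit of [5]. These learning guarantees assume identically distributed states, so anything that a log reveals can also be learned during operation. Yet history matters most when prices and demands follow trends. A good schedule then stores work while service is expensive and clears it before the next peak, which requires information about the future.

Existing results leave open how much history this takes. Universal scheduling [6] allows arbitrary sample paths and competes in cost with a lookahead schedule, but does not match its backlog. The method in [7] treats piecewise stationary states with predictions. Inventory policies can be learned with an error that decreases in the number of past trajectories [8]. Closest to this paper is online allocation from one or few samples [9–12]. There the budgets cover the whole horizon, so each resource has one optimal multiplier. With queues, each node has a multiplier for every slot, and a single trace offers only one observation per slot.

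Our contributions are the following: c1) For networks with independent states, bounded flows and priced offloading, one random-order pass over one trace yields regret \(O(h^{1/2})\) against the clairvoyant schedule, where \(h\) is the weight on backlog; c2) Under the curvature conditions of [3], imposed on the relevant price range, the regret is \(O(h^{2/3})\), which extends the square-root tradeoff to arbitrarily varying laws without logarithmic factors; and c3) Matching lower bounds determine the order of the minimax regret as a function of the logging rate. In this sense, one trace is worth as much as knowing every law.

Several tools come from elsewhere. Dual learning in random order follows [13], and links between random-order and single-sample problems appear in [14]. Replacing unseen data by noise is the idea behind perturbed leaders and random playouts [15–17]. The exponent \(2/3\) is that of isotonic regression [18], and Lemma 1 is a version of the usual estimate for monotone sequences. The division into offline training and online correction follows [2, 3].

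## 2. NONSTATIONARY NETWORK RESOURCE ALLOCATION

Consider \(d\) nodes and slots \(t=1,\dots,T\). After observing the state \(s_t\), the controller selects \(x_t\in\mathcal X(s_t)\) at cost \(\Psi(x_t;s_t)\). The net input to the queues is \(Ax_t+c_t\), where \(A\) is the incidence matrix and the arrival vector \(c_t\) is part of \(s_t\). The function \(\Psi\) is bounded, but neither \(\Psi\) nor \(\mathcal X(s)\) needs to be convex.

The controller may also offload or reject work \(o_t\in\mathbb R_+^d\) at a fixed price. This option takes the place of a Slater condition and permits temporary overload. Net inputs are bounded, and units are chosen so that \(Ax+c\in[-1,1]^d\) and the offloading price is one. For a weight \(h\in[1/T,1]\), the objective and dynamics are

\[
J:=\sum_{t=1}^T\big[\Psi(x_t;s_t)+\mathbf 1^\top o_t+h\mathbf 1^\top q_t\big], \tag{1a}
\]
\[
q_t=[q_{t-1}+Ax_t+c_t-o_t]^+,\qquad q_0=q_T=0. \tag{1b}
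\]

Let \(J^{\rm off}\) be the infimum of \(J\) when all states are known in advance. The regret of a causal policy is \(\mathcal R:=\mathbb E[J-J^{\rm off}]/(dT)\). We write \(|\cdot|\) for the Euclidean norm on \(\mathbb R^d\), and \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for the Euclidean inner product and norm on \(\mathbb R^{d\times T}\).

A *plan* for inputs \(y\in\mathbb R^{d\times T}\) is a nonnegative triple \((q,o,r)\) with \(q_t=q_{t-1}+y_t-o_t+r_t\) and \(q_0=q_T=0\). Every solution of (1b) gives a plan. Conversely, if the controller uses the offloads of a plan for its net inputs, induction shows that the actual queues never exceed the planned ones. For any \(\lambda\in\mathbb R^{d\times T}\), summation by parts expresses the cost of a plan as

\[
\sum_t\mathbf 1^\top(o_t+hq_t)=\langle\lambda,y\rangle+S_\lambda, \tag{2}
\]

where the slack is

\[
S_\lambda:=\sum_t\big[(\mathbf 1-\lambda_t)^\top o_t+\lambda_t^\top r_t\big]+\sum_{t<T}(h\mathbf 1+\lambda_{t+1}-\lambda_t)^\top q_t .
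\]

The slack is nonnegative on

\[
\Lambda:=\{\lambda\in[0,1]^{d\times T}:\ \lambda_{t+1}\ge\lambda_t-h\mathbf 1\ \text{ for } t<T\}.
\]

By linear programming duality, the cheapest plan for \(y\) costs \(\Phi(y):=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle\). Prices in \(\Lambda\) may jump upward, but they can only fall slowly. This restriction holds however irregular the laws are, and it is what makes learning from one trace possible.

For \(\gamma\in\mathbb R^d\), let

\[
D_t(\gamma):=\inf_{x\in\mathcal X(s_t)}\{\Psi(x;s_t)+\gamma^\top(Ax+c_t)\}.
\]

We assume that a measurable minimizer \(x(\gamma;s_t)\) is available for \(\gamma\in[0,1]^d\). Denote its cost by \(\psi_t(\gamma)\) and its net input by \(y_t(\gamma)\). Then \(y_t(\gamma)\) is a supergradient of \(D_t\) at \(\gamma\). With bars denoting expectations over \(s_t\), identity (2) gives

\[
D^*:=\max_{\lambda\in\Lambda}\sum_t\bar D_t(\lambda_t)\le\mathbb E J^{\rm off}. \tag{3}
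\]

Fix a maximizer \(\lambda^*\). By first-order optimality, there are supergradients \(y_t^*\in[-1,1]^d\) of \(\bar D_t\) at \(\lambda_t^*\) such that

\[
\langle\lambda-\lambda^*,y^*\rangle\le0\qquad\text{for all }\lambda\in\Lambda. \tag{4}
\]

## 3. DATA-DRIVEN ALLOCATION FROM ONE TRACE

The controller receives a historical trace \(\hat s_1,\dots,\hat s_T\), such as the record of a previous day. The functions \(\hat D_t,\hat\psi_t,\hat y_t\) are defined as above with \(\hat s_t\) in place of \(s_t\). Two assumptions will be used, the second only for the faster rate.

**Assumption 1** *The states \(s_1,\dots,s_T,\hat s_1,\dots,\hat s_T\) are independent, and \(\hat s_t\) has the same law as \(s_t\). The laws are unknown and may depend on \(t\) arbitrarily.*

**Assumption 2** *There are known constants \(0<\alpha\le L\) such that, for all \(t\), all states and all \(\gamma,\gamma'\in[0,1]^d\),*
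\[
|y_t(\gamma)-y_t(\gamma')|\le L|\gamma-\gamma'|,\qquad 
(\gamma-\gamma')^\top(\bar y_t(\gamma)-\bar y_t(\gamma'))\le-\alpha|\gamma-\gamma'|^2 .
\]

The first inequality holds for strongly convex costs on convex action sets. The second is strong concavity of the expected dual function.

Maximizing the empirical version of (3) would let the price of slot \(t\) depend on \(\hat s_t\). The flows recorded on the trace could then misrepresent the live flows. Algorithm 1 instead fixes each price before it reads the corresponding sample.

**Algorithm 1** Random-order training, with \(n=\lceil1/h\rceil\)

1. **Offline mode:** set \(R=\{1,\dots,T\}\), and repeat steps 2–3 until \(R\) is empty.
2. Form \(Y\) with \(Y_t=g_t\) for \(t\notin R\), and with independent entries of density \(e^{-|u|}/2\) for \(t\in R\). Maximize \(\langle\lambda,Y\rangle\) over \(\Lambda\). Let \(\lambda\) be the average of the maximizers from \(n\) fresh draws of \(Y\).
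3. Remove a uniformly random \(t\) from \(R\). Store \(\gamma_t=\lambda_t\) and \(g_t=\hat y_t(\gamma_t)\).
4. Compute a cheapest plan \((\hat q,\hat o,\hat r)\) for \(g\), and set \(z_0=0\).
5. **Online mode:** in slot \(t\), allocate \(x(\gamma_t;s_t)\), offload \(\hat o_t\), and set \(z_t=[z_{t-1}+y_t(\gamma_t)-g_t]^+\).
6. If \(n\) divides \(t\) or \(t=T\), also offload \(z_t\) and reset it to zero.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
\[
\mathbb EJ\le D^*+C\,dT\,h^{1/2},\qquad\text{and hence}\qquad \mathcal R\le Ch^{1/2},
\]
*where \(C\) is an absolute constant.*

The algorithm minimizes one Lagrangian per historical state and one per live state. The remaining work consists of polynomially many linear programs, each involving a single node.

With curvature, deviations from the plan can be corrected more cheaply by changing prices. Set

\[
\mu=h^{2/3},\quad \eta=\frac{\alpha}{2L^2},\quad \beta=\alpha\eta,\quad K=\Big\lceil\frac2\beta\log\frac2\mu\Big\rceil,\quad H=\Big\lceil\log_2\frac1\mu\Big\rceil .
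\]

Choose \(p_k\) proportional to \((1-\beta/4)^{K-k}\), with \(\sum_{k=1}^Kp_k=1/2\). Fast fluctuations \(\zeta_t\) will be absorbed in a buffer \(z_t\), computed at each node by

\[
Z_t^j=(1-2^{-j})(Z_{t-1}^j+\zeta_t),\qquad 
z_t=\sum_{j=1}^H\operatorname{clip}\big(Z_t^j-Z_t^{j-1},\,2^{(H+j)/4}\big). \tag{5}
\]

Here \(Z_0^j=0\) for \(0\le j\le H\), and \(\operatorname{clip}(\cdot,a)\) projects onto \([-a,a]\). Let \(\Pi\) denote projection onto \(\Lambda\), which is a bounded isotonic regression at each node.

**Algorithm 2** Isotonic training with online price correction

1. **Offline mode:** give each slot an independent label \((j,k)\in\{1,2\}\times\{1,\dots,K\}\), drawn with probability \(p_k\). Call \(j\) the group of the slot.
2. For each group \(j\), start from \(\lambda^0=0\) and compute \(\lambda^k=\Pi(\lambda^{k-1}+\eta G^k)\) for \(k=1,\dots,K\). Here \(G_t^k=\hat y_t(\lambda_t^{k-1})/p_k\) if \(t\) has label \((j,k)\), and \(G_t^k=0\) otherwise.
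3. Let \(\hat\lambda_t\) be the final price for slot \(t\) from the group that does not contain \(t\). Set \(g_t=\hat y_t(\hat\lambda_t)\) and \(v=\Pi(\hat\lambda+g)-\hat\lambda\).
4. Compute a cheapest plan \((\hat q,\hat o,\hat r)\) for \(g-v\). Set \(\gamma_1=\hat\lambda_1\) and \(\hat\lambda_{T+1}=\hat\lambda_T\).
5. **Online mode:** in slot \(t\), allocate \(x(\gamma_t;s_t)\), update (5) with \(\zeta_t=y_t(\hat\lambda_t)-g_t\), and set
\[
\theta_t=\gamma_t+\hat\lambda_{t+1}-\hat\lambda_t+\eta\big[y_t(\gamma_t)-(g_t-v_t)-(z_t-z_{t-1})\big].
\]
6. Let \(\gamma_{t+1}\) be the projection of \(\theta_t\) onto \([0,1]^d\), and let \(b_t=(\theta_t-\gamma_{t+1})/\eta\). Offload \(\hat o_t+b_t^+\). At \(t=T\), also offload whatever remains.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
\[
\mathbb EJ\le D^*+C\,dT\,h^{2/3},\qquad\text{and hence}\qquad \mathcal R\le Ch^{2/3},
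\]
*where \(C\) depends only on \(\alpha\) and \(L\).*

To compare with earlier tradeoffs, suppose that the states are identically distributed. Then \(D^*=T\Psi^*\), where \(\Psi^*=\max_{\gamma\in[0,1]^d}\bar D_1(\gamma)\). Identity (2), with \(h=0\) and a constant price, shows that the expected cost of allocation and offloading is at least \(T\Psi^*\). Theorem 2 therefore gives excess cost \(O(\mu)\) and backlog \(O(\mu/h)=O(1/\sqrt\mu)\) per node. In the model with offloading, this is the tradeoff of [3] without its squared logarithm. Theorem 1 similarly gives \([h^{1/2},h^{-1/2}]\), the backpressure tradeoff. Both regret bounds persist when the law changes in every slot.

## 4. THE VALUE OF HISTORICAL DATA

Divide time into frames of \(m\) slots. An *\(m\)-sparse log* retains one uniformly random slot from each frame of the historical trace, with the choices made independently of each other and of the states.

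**Theorem 3.** *Let \(m\) divide \(T\), with \(mh\le1\). Suppose that the live and historical traces are independent and have the same law, and that different frames are independent. Dependence within a frame is allowed. Then an \(m\)-sparse log suffices for \(\mathcal R\le C(mh)^{1/2}\), with \(C\) absolute. Under Assumption 2, it suffices for \(\mathcal R\le C(\alpha,L)(mh)^{2/3}\).*

**Theorem 4.** *There are absolute constants \(c,c_0>0\) such that the following holds for every \(d\), whenever \(h\ge1/T\) and \(mh\le c_0\).*

*(i) Every policy using an \(m\)-sparse log has \(\mathcal R\ge c(mh)^{1/2}\) on some instance satisfying Assumption 1. It has \(\mathcal R\ge c(mh)^{2/3}\) on some instance that also satisfies Assumption 2 with \(\alpha=L=1\).*

*(ii) For \(m=1\), both bounds hold even for policies that know all the laws.*

*(iii) Every policy without a log has \(\mathcal R\ge c\) on some instance satisfying both assumptions with \(\alpha=L=1\).*

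Theorems 3 and 4 determine the order of the minimax regret at each such logging rate. Attaining the order of a fully informed policy requires logging a constant fraction of one trace. Further traces can improve the worst-case regret only by a constant factor.

## 5. CONCLUSIONS

This paper examined what historical data can achieve in networks with independent but arbitrarily nonstationary states, bounded flows and priced offloading. One trace lowers the minimax regret from a constant to order \(h^{1/2}\) in general, and to order \(h^{2/3}\) under curvature. The results assume that the trace follows the live laws. Mismatched laws and long-range dependence are not covered.

## 6. APPENDIX: PROOFS

Constants \(C,c\) may change between lines. They are absolute, except that they may depend on \(\alpha,L\) where Assumption 2 is used. We repeatedly use \(hT\ge1\).

### A. Complexity of the price paths

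**Lemma 1.** *Let \(\xi_1,\dots,\xi_T\) be independent centered vectors with \(\mathbb E\xi_{i,t}^2\le\sigma^2\). Let \(a>0\), and let \(\varphi\) be 1-Lipschitz on \([-1,1]\) with \(\varphi(0)=0\), applied entrywise. Then*
\[
\mathbb E\Phi(\xi)\le C\sigma\,dT\,h^{1/2}, \tag{6}
\]
\[
\mathbb E\sup_{\lambda\in\Lambda}\big\{\langle\xi,\varphi(\lambda-\lambda^*)\rangle-a\|\lambda-\lambda^*\|^2\big\}\le C(\sigma+\sigma^2/a)\,dT\,h^{2/3}. \tag{7}
\]

*Proof.* Since \(\Lambda\) is a product over nodes, take \(d=1\). For an integer \(n\le T\), split the horizon into intervals \(I_1,\dots,I_B\) with lengths in \([n,2n)\). Let \(M_k\) be the largest absolute sum of \(\xi\) over a subinterval of \(I_k\). Doob's inequality gives \(\mathbb EM_k^2\le32n\sigma^2\). For any sequence \(f\), summation by parts from a point where \(|f|\) is smallest gives

\[
\sum_{t\in I_k}\xi_tf_t\le M_k\Big(\min_{I_k}|f|+\mathrm{TV}_{I_k}(f)\Big), \tag{8}
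\]

where TV denotes total variation. Every \(\lambda\in\Lambda\) has \(\mathrm{TV}_{I_k}(\lambda)\le1+4hn\). Taking \(n=\lceil1/h\rceil\) proves (6).

For (7), put \(e=\lambda-\lambda^*\) and \(\nu_t=h+\lambda^*_{t+1}-\lambda_t^*\ge0\) for \(t<T\). Then \(e_{t+1}-e_t\ge-\nu_t\) and \(\sum_t\nu_t\le2hT\). Let \(\rho_k=\min_{I_k}|e|\), and let \(V_k\) be the sum of \(\nu_t\) over \(I_k\) and its neighboring intervals. The \(V_k\) are deterministic, and their sum is at most \(6hT\).

Total variation equals the net increase plus twice the total decrease. Applying this between the minimizers of \(|e|\) in \(I_{k-1}\) and \(I_{k+1}\) gives

\[
\mathrm{TV}_{I_k}(e)\le\rho_{k-1}+\rho_{k+1}+2V_k\qquad(1<k<B).
\]

On the end intervals, \(\mathrm{TV}_{I_k}(e)\le2+2V_k\). Set \(M_0=M_{B+1}=0\). By (8), the expression in braces in (7) is at most

\[
\sum_k\big[(M_{k-1}+M_k+M_{k+1})\rho_k-an\rho_k^2\big]+2\sum_kV_kM_k+2(M_1+M_B).
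\]

Maximizing over each \(\rho_k\) and taking expectations gives \(C(\sigma^2T/(an)+\sigma hT\sqrt n)\). Take \(n=\lceil h^{-2/3}\rceil\). ∎

### B. Proof of Theorem 1

**Lemma 2.** *If \(U\) has density \(e^{-|u|}/2\) and \(\phi\) is convex and Lipschitz, then*
\[
\phi(y)\le\mathbb E\phi(U)+y\,\mathbb E\phi'(U)\qquad\text{for all }|y|\le1.
\]

*Proof.* Equality holds for affine functions. Up to an affine function, \(\phi\) is a nonnegative mixture of \((u-a)^+\) and \((-u-a)^+\) with \(a\ge0\). By symmetry, it suffices to show \((y-a)^+\le(1+y)e^{-a}/2\). This holds at \(y=\pm1\), and hence between them by convexity. ∎

*Step 1: the cost of the plan.* At training step \(k\), let \(R_k\) be the unvisited set, \(\lambda^k\in\Lambda\) the computed average, and \(t_k\) the selected slot. Let \(W_k\) and \(\bar\lambda^k\) be the expectations of \(\Phi(Y)\) and of its maximizer over the current Laplace draws. Set \(W_{T+1}=\Phi(g)\).

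The function \(\Phi\) is a sum over nodes, and a maximizer is a subgradient of \(\Phi\). Apply Lemma 2 to entry \(t_k\) of each node, averaging over the other random entries. This gives

\[
W_{k+1}\le W_k+(\bar\lambda^k_{t_k})^\top g_{t_k}.
\]

By (6), \(W_1\le CdT\sqrt h\). Averaging \(n\) draws gives \(\mathbb E\|\lambda^k_{t_k}-\bar\lambda^k_{t_k}\|_1\le d\sqrt h\). Hence \(\mathbb E\Phi(g)\le\mathbb E\langle\gamma,g\rangle+CdT\sqrt h\). The price \(\gamma_t\) is independent of both \(s_t\) and \(\hat s_t\), so

\[
\mathbb E\Big[\sum_t\psi_t(\gamma_t)+\Phi(g)\Big]\le\mathbb E\sum_t\bar D_t(\gamma_t)+CdT\sqrt h. \tag{9}
\]

*Step 2: comparison with \(D^*\).* The assembled path \(\gamma\) need not belong to \(\Lambda\), and this is where the random order is used. Write \(a_t(\lambda)=(\lambda_t-\lambda_t^*)^\top y_t^*\). Concavity and the uniform choice of \(t_k\) give

\[
\mathbb E\sum_t\bar D_t(\gamma_t)-D^*\le\sum_k\mathbb E\frac1{|R_k|}\sum_{t\in R_k}a_t(\lambda^k).
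\]

Put \(j=|R_k|\) and \(p=j/T\). By (4), the inner sum is at most

\[
\sup_{\lambda\in\Lambda}\sum_t(\mathbb 1\{t\in R_k\}-p)\,a_t(\lambda).
\]

The set \(R_k\) is a uniform \(j\)-subset. Couple it with a set \(R'\) that contains each slot independently with probability \(p\), so that one of the two sets contains the other. Then \(\mathbb E|R_k\triangle R'|\le\sqrt j\). Since \(|a_t|\le d\), bound (6) with \(\sigma^2=p\) shows that the expected supremum is at most

\[
Cd\sqrt{jTh}+d\sqrt j\le C'd\sqrt{jTh}.
\]

Dividing by \(j\) and summing over \(j=1,\dots,T\) yields

\[
\mathbb E\sum_t\bar D_t(\gamma_t)\le D^*+CdT\sqrt h. \tag{10}
\]

*Step 3: live operation.* Let \(\zeta_t=y_t(\gamma_t)-g_t\). Condition on the visiting order and the Laplace draws, and reveal the pairs \((s_t,\hat s_t)\) in that order. The \(\zeta_t\) are then martingale differences with entries in \([-2,2]\). For any fixed interval \(I\), Azuma's inequality gives

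\[
\mathbb P\Big(\Big|\sum_{t\in I}\zeta_{i,t}\Big|>u\Big)\le2e^{-u^2/(8|I|)}.
\]

Fix a node and a window between resets, and let \(M\) be the largest absolute sum over its subintervals. Each subinterval is a disjoint union of dyadic intervals, at most two of each length. Therefore

\[
\mathbb EM\le C\sum_{j\ge0}\sqrt{(j+1)n2^{-j}}\le C\sqrt n .
\]

Throughout the window, \(z_{i,t}\le M\). There are at most \(2hT\) windows, so holding and offloading \(z\) costs at most \(CdTh\sqrt n\le CdT\sqrt h\) in expectation. Finally, \(\hat q+z\) is the queue of a plan for the live inputs with the offloads that the algorithm uses. Combining this with (9) and (10) proves the theorem. ∎

### C. Proof of Theorem 2

Under Assumption 2, \(\bar y_t\) is the continuous gradient of \(\bar D_t\) on \([0,1]^d\). We may thus take \(y_t^*=\bar y_t(\lambda_t^*)\) in (4).

**Lemma 3.** *The learned prices satisfy \(\mathbb E\|\hat\lambda-\lambda^*\|^2\le CdT\mu\).*

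*Proof.* Fix a group \(j\) and a step \(k\). Write \(e=\lambda^{k-1}-\lambda^*\) and \(e'=\lambda^k-\lambda^*\). The projection inequality and (4) give

\[
\|e'\|^2\le\langle e+\eta(G^k-y^*),e'\rangle. \tag{11}
\]

Let \(\mathcal H\) record which slots have each of the labels \((j,1),\dots,(j,k-1)\), together with their historical states. Put \(\omega_t=0\) on these slots and \(\omega_t=(1-\sum_{l<k}p_l)^{-1}\) elsewhere. The \(\omega_t\) are independent, lie in \([0,2]\), and have mean one. Decompose

\[
G_t^k-y_t^*=\xi_t+\omega_t\Delta_t+(\omega_t-1)y_t^*,
\]

where \(\xi_t=G_t^k-\omega_t\bar y_t(\lambda_t^{k-1})\) and \(\Delta_t=\bar y_t(\lambda_t^{k-1})-y_t^*\). Given \(\mathcal H\), the \(\xi_t\) are independent and centered, with entrywise variance at most \(2/p_k\).

Assumption 2 and the choice of \(\eta\) give \(|e_t+\eta\omega_t\Delta_t|^2\le(1-\beta\omega_t)|e_t|^2\). Using Young's inequality in (11), we obtain

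\[
\|e'\|^2\le(1-\beta)\|e\|^2+\beta\sum_t(1-\omega_t)|e_t|^2+2\eta\langle\xi+(\omega-1)y^*,e'\rangle .
\]

By (7) with \(\varphi(u)=u^2/2\), the middle term has expectation at most \((\beta/4)\mathbb E\|e\|^2+CdT\mu\). Next apply (7) with \(\varphi(u)=u\), conditionally to \(\xi\) and unconditionally to \((\omega-1)y^*\). This bounds the expectation of the last term by \((\beta/4)\mathbb E\|e'\|^2+CdT\mu/p_k\). Thus

\[
\mathbb E\|e'\|^2\le(1-\beta/2)\mathbb E\|e\|^2+CdT\mu/p_k.
\]

Since \(p_k\ge(\beta/8)(1-\beta/4)^{K-k}\), iterating gives

\[
\mathbb E\|\lambda^K-\lambda^*\|^2\le dT(1-\beta/2)^K+CdT\mu\sum_{l\ge0}\Big(\frac{1-\beta/2}{1-\beta/4}\Big)^l\le CdT\mu.
\]

Adding the bounds for the two groups proves the lemma. ∎

Conditioning on all labels and on the historical states of one group fixes \(\hat\lambda_t\) on the other group. The states \(s_t,\hat s_t\) in that other group remain independent with their original laws. We call this the *splitting property*.

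**Lemma 4.** *For every node and slot, \(|z_{i,t}|\le9\mu^{-1/2}\) and \(\mathbb E(\zeta_{i,t}-z_{i,t}+z_{i,t-1})^2\le C\mu\).*

*Proof.* The first bound follows by summing the clipping levels. For the second, omit the node index. The splitting property and Hoeffding's inequality on each group give, for every deterministic \(a\in\mathbb R^T\),

\[
\mathbb P\Big(\Big|\sum_ta_t\zeta_t\Big|>u\|a\|\Big)\le4e^{-u^2/32}. \tag{12}
\]

Define \(\ell_t^j=\zeta_t-(Z_t^j-Z_{t-1}^j)=2^{-j}(Z_{t-1}^j+\zeta_t)\). As linear forms in \(\zeta\), the variables \(Z_t^j\) and \(\ell_t^j\) have coefficient norms at most \(2^{j/2}\) and \(2^{-j/2}\), respectively. In particular, \(\|\ell_t^j\|_{L^4}\le C2^{-j/2}\).

Let \(E_t^j\) be the part of \(Z_t^j-Z_t^{j-1}\) removed by clipping. Since \(Z^0=0\), we have \(z_t=Z_t^H-\sum_jE_t^j\), and therefore

\[
\zeta_t-z_t+z_{t-1}=\ell_t^H+\sum_{j=1}^H(E_t^j-E_{t-1}^j).
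\]

The \(j\)th summand has absolute value at most \(|\ell_t^{j-1}-\ell_t^j|\). It vanishes unless clipping occurs at \(t\) or \(t-1\), which by (12) has probability at most \(C\exp(-c2^{(H-j)/2})\). Hölder's inequality bounds the \(L^2\) norm of the right side by

\[
C2^{-H/2}+C\sum_{j=1}^H2^{-j/2}\exp(-c2^{(H-j)/2})\le C2^{-H/2}\le C\sqrt\mu.\qquad∎
\]

*Step 1: the plan has small slack.* Put \(\tilde\lambda=\Pi(\hat\lambda+g)\), \(\tilde e=\tilde\lambda-\lambda^*\) and \(\hat e=\hat\lambda-\lambda^*\), so that \(v=\tilde e-\hat e\). The vector \(g-v\) is normal to \(\Lambda\) at \(\tilde\lambda\). Hence \(\Phi(g-v)=\langle\tilde\lambda,g-v\rangle\). By (2), the slack of \((\hat q,\hat o,\hat r)\) at \(\lambda^*\) is \(\hat S=\langle\tilde e,g-v\rangle\ge0\).

Let \(\xi_t=g_t-\bar y_t(\hat\lambda_t)\). Inequality (4) and Assumption 2 give

\[
\hat S+\|\tilde e\|^2=\langle\tilde e,g+\hat e\rangle\le\langle\tilde e,\xi\rangle+(L+1)\|\tilde e\|\,\|\hat e\|.
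\]

By the splitting property, (7) applies with \(a=1/4\) to the restriction of \(\xi\) to each group. Young's inequality and Lemma 3 then yield

\[
\mathbb E\hat S+\mathbb E\|v\|^2\le CdT\mu. \tag{13}
\]

*Step 2: the price corrections are small.* Define

\[
\delta_t=\gamma_t-\hat\lambda_t,\qquad u_t=y_t(\gamma_t)-y_t(\hat\lambda_t),\qquad v_t'=v_t+\zeta_t-z_t+z_{t-1}.
\]

Then \(a_t:=\theta_t-\hat\lambda_{t+1}=\delta_t+\eta u_t+\eta v_t'\). Since \(\hat\lambda_{t+1}\in[0,1]^d\), both \(|\delta_{t+1}|\) and \(\eta|b_t|\) are at most \(|a_t|\).

The pair \((\gamma_t,\hat\lambda_t)\) is independent of \(s_t\), so Assumption 2 gives \(\mathbb E|\delta_t+\eta u_t|^2\le(1-\beta)\mathbb E|\delta_t|^2\). By Young's inequality,

\[
\mathbb E|a_t|^2\le(1-\beta/2)\mathbb E|\delta_t|^2+C\,\mathbb E|v_t'|^2.
\]

Summing over \(t\), and using \(\delta_1=0\), Lemma 4 and (13), we obtain

\[
\sum_t\mathbb E\big(|\delta_{t+1}|^2+|b_t|^2\big)\le CdT\mu. \tag{14}
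\]

*Step 3: a plan for the live inputs.* Let \(\bar z=9\mu^{-1/2}+1/\eta\) and \(w_t=\bar z\mathbf 1+z_t+\delta_{t+1}/\eta\). Then \(w_t\in[0,2\bar z]^d\), and the updates give

\[
y_t(\gamma_t)=(g_t-v_t)+(w_t-w_{t-1})+b_t.
\]

Thus a plan for the live inputs has queue \(\hat q_t+w_t\) for \(0<t<T\), with

\[
o_t=\hat o_t+b_t^++\mathbb 1\{t=T\}w_T,\qquad r_t=\hat r_t+b_t^-+\mathbb 1\{t=1\}w_0.
\]

The actual queues and offloads are at most those of this plan.

A positive entry of \(b_t\) forces the corresponding entry of \(\gamma_{t+1}\) to equal one, and a negative entry forces it to equal zero. The slack of this plan at \(\lambda^*\) is therefore at most

\[
\hat S+\sum_t(\gamma_{t+1}-\lambda_t^*)^\top b_t+C\bar z\,dTh.
\]

Set \(\lambda^*_{T+1}=\lambda^*_T\). Then \(\gamma_{t+1}-\lambda_t^*=\delta_{t+1}+\hat e_{t+1}+(\lambda_{t+1}^*-\lambda_t^*)\), and \(\sum_t|\lambda_{t+1}^*-\lambda_t^*|^2\le d(1+2hT)\). Also \(\bar zh\le C\mu\). By Cauchy–Schwarz, Lemma 3, (13) and (14), the expected slack is at most \(CdT\mu\).

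Finally, concavity and Assumption 2 give

\[
\psi_t(\gamma_t)+(\lambda_t^*)^\top y_t(\gamma_t)=D_t(\gamma_t)+(\lambda_t^*-\gamma_t)^\top y_t(\gamma_t)\le D_t(\lambda_t^*)+L|\gamma_t-\lambda_t^*|^2.
\]

Summing, and using (2), Lemma 3 and (14), proves \(\mathbb EJ\le D^*+CdT\mu\). ∎

### D. Proof of Theorem 3

Run the relevant algorithm on frames, with \(T'=T/m\) and \(h'=mh\). The live functions of a frame are the averages of \(\psi_t\) and \(y_t\) over its slots. Its historical functions are those of the logged slot. The two have the same means, and the preceding proofs use equality of laws only through these means. Assumption 2 is preserved by averaging. Both algorithms fix a frame's price before it begins, so its allocations can be made causally.

The proofs produce a plan \((q',o',r')\) for the averaged live inputs. Its cost plus the averaged allocation costs, denoted by \(J'\), satisfies

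\[
\mathbb EJ'\le D'^*+CdT'(h')^\kappa,
\]

where \(\kappa\) is \(1/2\) or \(2/3\) and \(D'^*\) is the frame version of (3).

Offload \(mo_k'\) at the end of frame \(k\), and clear the remainder at time \(T\). A queue starting at \(m(q_{k-1}'+\mathbf 1)\) cannot be reflected at zero before that offload. By monotonicity and induction, the actual queue at the end of frame \(k\) is at most \(m(q_k'+\mathbf 1)\). Within the frame it is at most \(m(q_{k-1}'+2\cdot\mathbf 1)\). Thus \(J\le mJ'+2dTmh+dm\).

Given a feasible frame price path \(\lambda'\), assign \((\lambda_k'-hl\mathbf 1)^+\) to position \(l=0,\dots,m-1\) of frame \(k\). This path belongs to \(\Lambda\). Each \(\bar D_t\) is 1-Lipschitz in the \(\ell_1\) norm, so \(mD'^*\le D^*+dTmh\). Combining these bounds with \(mh\le1\le hT\) proves the theorem. ∎

### E. Proof of Theorem 4

We construct one queue and take \(d\) independent copies. Time is divided into periods of \(2n\) slots, where \(m\le n\le1/(8h)\). There are at least \(T/(4n)\) complete periods. The first half of each period is deterministic. The second half contains independent bits \(B_t\) with mean \(1/2+\vartheta\). Put \(\varepsilon=\sqrt{m/n}\), and let \(X\) be the average of these live bits minus \(1/2\).

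For part (i), draw \(\vartheta=\pm\varepsilon/16\) uniformly and independently for each period. A lower bound averaged over these choices holds for at least one of them. For part (ii), take \(m=1\) and \(\vartheta=0\).

Let \(\mathcal I\) be the policy's information at the middle of a period, including the log. We claim that every \(\mathcal I\)-measurable \(a\) satisfies

\[
\mathbb E|X-a|\ge c\varepsilon,\qquad\text{while}\qquad \mathbb EX^4\le C\varepsilon^4. \tag{15}
\]

The fourth-moment bound follows from \(\mathbb EX^4\le C(\vartheta^4+n^{-2})\).

In case (i), the log contains at most \(3n/m\) bits from this half-period. Their laws under the two signs have relative entropy at most \(3/16\), so Pinsker's inequality bounds their total variation distance by \(1/2\). Any estimate of \(\vartheta\) thus errs by at least \(\varepsilon/16\) with probability at least \(1/4\). Since \(\mathbb E[X\mid\vartheta,\mathcal I]=\vartheta\), we get \(\mathbb E\operatorname{Var}(X\mid\mathcal I)\ge c\varepsilon^2\). In case (ii), this conditional variance equals \(\varepsilon^2/4\).

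Let \(X'\) be a conditionally independent copy of \(X\) given \(\mathcal I\). Hölder's inequality gives

\[
2\,\mathbb E|X-a|\ge\mathbb E|X-X'|\ge\frac{(\mathbb E|X-X'|^2)^{3/2}}{(\mathbb E|X-X'|^4)^{1/2}}\ge c\varepsilon,
\]

which proves (15).

*The exponent \(1/2\).* Take \(n=\lfloor1/(8h)\rfloor\). For small \(c_0\), we have \(n\ge m\) and \(hn\ge1/16\). In each first-half slot, one unit arrives and service \(x\in[0,1]\) costs \(x/2\). In the second half, nothing arrives and service \(x\in[0,B_t]\) is free. Let \(N=n(1/2+X)\) be the total free capacity. At position \(l\) of the period, set

\[
\lambda_l=\tfrac12+h(n-N-l)\in[\tfrac14,\tfrac58].
\]

Slots after the last complete period have no arrivals or service, and price one. The coefficient \(h+\lambda_{t+1}-\lambda_t\) is zero within periods and at least \(1/16\) at their ends. In particular, \(\lambda\in\Lambda\).

Consider the schedule that serves the first \(n-N\) arrivals of each period immediately and saves the rest for free service. It minimizes every Lagrangian and has zero slack. By (2), \(J^{\rm off}=\sum_tD_t(\lambda_t)\).

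For any other schedule, let \(Q\) be the backlog at the middle of a period. Flow conservation over the second half gives

\[
Q-N=q_{\rm end}+\sum o_t-\sum r_t-\sum(B_t-x_t).
\]

By (2), each of the four nonnegative quantities on the right contributes at least \(1/16\) of its value to \(J-J^{\rm off}\). The period therefore contributes at least \(|Q-N|/16\). Since \(Q\) is \(\mathcal I\)-measurable, (15) gives \(\mathcal R\ge c\varepsilon\ge c(mh)^{1/2}\).

*The exponent \(2/3\).* Let service \(x\in[0,1]\) cost \(x^2/2\) in every slot. Then \(y_t(\gamma)=c_t-\gamma\), so \(\alpha=L=1\). Arrivals equal \(3/4\) in the first half of a period and \(B_t/4\) in the second. Take

\[
n=\big\lceil(C_1^2m/h^2)^{1/3}\big\rceil,
\]

where \(C_1\ge1\) is a large absolute constant. Then \(hn\ge C_1\varepsilon\), and \(m\le n\le1/(8h)\) if \(c_0\) is small enough. With \(\tilde X=\operatorname{clip}(X,8hn)\), define

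\[
x_l^\circ=\tfrac7{16}+\tfrac X8+h(n+\tfrac12-l),\qquad 
\lambda_l=\tfrac7{16}+\tfrac{\tilde X}8+h(n+\tfrac12-l).
\]

In leftover slots, set \(c_t=x_t^\circ=\lambda_t=1\). Within periods, both sequences lie in \([1/4,5/8]\), and the clipping ensures \(\lambda\in\Lambda\).

The schedule \(x^\circ\) builds a queue in the first half of each period and drains it exactly in the second. It has zero slack at \(\lambda\). The Lagrangian of an action \(x\) exceeds \(D_t(\lambda_t)\) by \((x-\lambda_t)^2/2\). Applying (2) to the policy and to \(x^\circ\) gives

\[
J-J^{\rm off}\ge\frac12\sum_{t\text{ in first halves}}(x_t-\lambda_t)^2-\frac n{64}\sum_{\rm periods}(X-\tilde X)^2. \tag{16}
\]

By (15),

\[
\mathbb E(X-\tilde X)^2\le\frac{\mathbb EX^4}{(8hn)^2}\le\frac{C\varepsilon^2}{C_1^2}.
\]

Each first-half action is \(\mathcal I\)-measurable. For large \(C_1\), (15) and the triangle inequality thus give \(\mathbb E(x_t-\lambda_t)^2\ge c\varepsilon^2\), with \(c\) independent of \(C_1\). Enlarging \(C_1\) makes the expectation of the subtracted term in (16) at most half that of the first. Hence \(\mathcal R\ge c\varepsilon^2\ge c(mh)^{2/3}\), which completes parts (i) and (ii).

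A policy without a log is a special case of one with an \(m\)-sparse log. Taking \(m=\lfloor c_0/h\rfloor\) in the second construction proves part (iii). ∎

## 7. REFERENCES

[1] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[2] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592, 2014.

[3] T. Chen, A. Mokhtari, X. Wang, A. Ribeiro, and G. B. Giannakis, "A data-driven approach to stochastic network optimization," in *Proc. IEEE GlobalSIP*, 2016. Extended version: arXiv:1610.02143.

[4] T. Chen, Q. Ling, and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673, 2017.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

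[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[7] L. Huang, M. Chen, and Y. Liu, "Learning-aided stochastic network optimization with imperfect state prediction," arXiv:1705.05058, 2017.

[8] Y. Xie, W. Ma, and L. Xin, "VC theory for inventory policies," preprint, 2024.

[9] S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang, "Robust budget pacing with a single sample," in *Proc. ICML*, 2023.

[10] R. Ghuge, S. Singla, and Y. Wang, "Single-sample and robust online resource allocation," in *Proc. STOC*, 2025.

[11] H. Xu, O. Shen, P. Glynn, Y. Ye, and P. Jaillet, "A single-sample polylogarithmic regret bound for nonstationary online linear programming," arXiv:2603.14673, 2026.

[12] M. Faw, S. Singla, and Y. Wang, "Online allocation using few samples," arXiv:2609.17343, 2026.

[13] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," in *Proc. SODA*, 2015.

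[14] P. D. Azar, R. Kleinberg, and S. M. Weinberg, "Prophet inequalities with limited information," in *Proc. SODA*, 2014.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[16] N. Cesa-Bianchi and O. Shamir, "Efficient online learning via randomized rounding," in *Proc. NIPS*, 2011.

[17] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Proc. NIPS*, 2012.

[18] C.-H. Zhang, "Risk bounds in isotonic regression," *Ann. Statist.*, vol. 30, 2002.
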